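\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Sharp varentropy bounds for P\'olya frequency densities, and the convex transform order of gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The varentropy of a log-concave density on the line can take any value in $[0,1]$. We prove that for a P\'olya frequency density it is at least $1/2$, with equality only for the normal law. Among sums of $m$ independent exponential lifetimes, it is smallest precisely for the Erlang law. Both bounds follow from comparisons of pdf-related distributions in the star order. The key fact is that, for a P\'olya frequency density $f$, the function $(-(\log f)'')^{-1/2}$ is convex on every interval where $f$ is positive and twice continuously differentiable. This also implies that the residual varentropy of a sum of independent exponential lifetimes increases to $1$ from the mode onwards. By a separate argument, we prove that every finite sum of independent gamma variables, with arbitrary shapes and scales, dominates the gamma law of the same total shape in the convex transform order.

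\medskip\noindent
{\bf Keywords}: Varentropy; Star order; Convex transform order; Total positivity; Gamma convolutions; Residual lifetime.

\medskip\noindent
{\bf Mathematics Subject Classification (MSC)}: 60E15; 60E05; 62N05; 94A17
\end{abstract}

\section{Introduction}

The information content of a random variable $X$ with probability density function (pdf) $f$ is $-\log f(X)$. Its mean is the differential entropy $H(X)$, and its variance is the varentropy $V(X)$. The varentropy does not depend on location or scale, and Song \cite{Song} proposed it as an alternative to kurtosis. For the normal law it equals $1/2$.

Di Crescenzo, Paolillo and Su\'arez-Llorens \cite{DPS} call the law of $f(X)$ the \emph{pdf-related distribution} of $X$. They showed that the star order between such distributions orders the varentropies, and they identified it with the convex transform order between decreasing rearrangements. This reduces it to a classical order when the densities are decreasing, or symmetric and unimodal. However, a lifetime made of several independent stages usually has a skewed density with an interior mode, and its rearrangement is not explicit.

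We consider three families of distributions built from independent stages.
\\
(a) \emph{P\'olya frequency (PF) densities} are those whose translation kernel is totally positive (Schoenberg \cite{Sch51}, Karlin \cite{Karlin}). They include the normal, logistic, Laplace, hyperbolic secant, Gumbel and log-gamma densities.
\\
(b) \emph{Sums of independent exponential lifetimes} have PF densities. They describe cold standby systems, and first-passage times of birth-death processes started from the lowest state (Keilson \cite{Keilson}).
\\
(c) \emph{Gamma convolutions} allow stages of non-integer shape. They include all positive definite quadratic forms in centred normal vectors, and they need not be log-concave.

Let $N$ be standard normal with pdf $\varphi$, and let $\gamma_\beta$ be gamma distributed with shape $\beta$, unit scale and pdf $g_\beta$. Write $\le_*$ for the star order and $\le_c$ for the convex transform order. Our main results are as follows.
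\begin{itemize}
\item[(i)] If $X$ has a PF density $f$, then $\varphi(N)\le_* f(X)$. Hence $V(X)\ge 1/2$, and equality holds only for normal laws. No finite order of total positivity suffices for this bound.
\item[(ii)] If $X$ is a sum of $m$ independent exponential lifetimes, then $g_m(\gamma_m)\le_* f(X)$. Hence $V(X)\ge V(\gamma_m)$, and equality holds only if all the means coincide.
\item[(iii)] If $X$ is a finite sum of independent gamma variables whose shapes add up to $\beta$, then $\gamma_\beta\le_c X$.
\item[(iv)] For a finite or convergent infinite sum of independent exponential lifetimes, the residual varentropy increases to $1$ from the mode onwards.
\end{itemize}

Results (i) and (ii) complement the sharp upper bound $V(X)\le 1$ for log-concave densities (see Fradelizi {\em et al.}\ \cite{FMW}). Log-concavity alone gives no positive lower bound, as the uniform law shows. The Erlang law is known to be the least variable phase-type law of given order and mean, both for the variance (Aldous and Shepp \cite{AS}) and for the convex order (O'Cinneide \cite{OC}). Result (iii) strengthens the comparison $\gamma_\beta\le_* X$ of Yu \cite{Yu}. Its analogue for maxima of exponential lifetimes is due to Kochar and Xu \cite{KX}. We know of no earlier proof for sums with an arbitrary number of terms, even exponential ones. The residual varentropy was studied in \cite{DP}, and a sufficient condition for its monotonicity was given in \cite{DPS} and checked there for Weibull lifetimes.

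The paper is arranged as follows. Section \ref{sec:back} collects facts on stochastic orders and PF densities. In Section \ref{sec:pf} we prove the convexity property of PF densities on which (i), (ii) and (iv) rest, and turn it into an estimate for pdf-related distributions. Section \ref{sec:orders} contains the comparisons in the star and convex transform orders. Section \ref{sec:info} treats entropy, varentropy and residual lifetimes.

The words `increasing' and `decreasing' are used in the weak sense, and $=_{st}$ denotes equality in law. The variables $E,E_1,E_2,\dots$ are standard exponential, the random terms of a sum are independent, and $G_\beta$ is the distribution function of $\gamma_\beta$.

\section{Background}\label{sec:back}

We write $IC(X)=-\log f(X)$, so that $H(X)=\E[IC(X)]$ and $V(X)=\mathrm{Var}[IC(X)]$.

Let $X$ and $Y$ have distribution functions $F$ and $G$. Following \cite{SS}, we write
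\begin{itemize}
\item $X\le_{disp}Y$ if $G^{-1}-F^{-1}$ is increasing on $(0,1)$;
\item $X\le_* Y$, for positive variables, if $\log X\le_{disp}\log Y$;
\item $X\le_c Y$ if $G^{-1}\circ F$ is convex on the support of $X$.
\end{itemize}
The dispersive order is preserved by weak limits, by translations, and by changing the sign of both variables. In particular, if $X$ and $Y$ have pdf's $f$ and $g$, then
\begin{equation}\label{eq:star}
f(X)\le_* g(Y)\iff IC(X)\le_{disp}IC(Y).
\end{equation}
We shall use van Zwet's theorem \cite{vZ} that $\gamma_\alpha\le_c\gamma_\beta$ for $\alpha>\beta>0$.

\begin{remark}\label{rem:var}
If $X\le_{disp}Y$ and the variances are finite, then $\mathrm{Var}\,X\le\mathrm{Var}\,Y$, with equality only if $Y=_{st}X+c$ for a constant $c$. Indeed, $F^{-1}$ and $G^{-1}-F^{-1}$ are both increasing, so their covariance on $(0,1)$ is nonnegative.
\end{remark}

\begin{definition}
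A pdf $f$ on $\R$ is a \emph{PF density} if $\det[f(x_i-y_j)]_{i,j=1}^n\ge0$ for all $n$, all $x_1<\dots<x_n$ and all $y_1<\dots<y_n$. It is \emph{PF of order $r$} if this holds for $n\le r$.
\end{definition}

PF densities are log-concave. By Schoenberg's theorem \cite{Sch51}, they are exactly the pdf's of the variables
\begin{equation}\label{eq:sch}
X=c+\sigma N+\sum_{i\ge1}a_i(E_i-1),\qquad c,\sigma,a_i\in\R,\quad 0<\sigma^2+\sum_i a_i^2<\infty .
\end{equation}
Let $L$ have the logistic pdf $\frac14\cosh^{-2}(x/2)$, which is PF. We call a PF density \emph{regular} if it is the pdf of
\begin{equation}\label{eq:reg}
c+\varepsilon L+a_1E_1+\dots+a_nE_n ,
\end{equation}
where $n\ge0$, $\varepsilon>0$, and the $a_i$ are distinct nonzero reals with $\varepsilon/a_i\notin\mathbb Z$. Regular densities are positive and smooth on $\R$.

\begin{remark}\label{rem:approx}
Let $X$ have a PF density $f$, and let $f_\varepsilon$ be the pdf of $X+\varepsilon L$. Truncate the series in \eqref{eq:sch}, approximate $\sigma N$ by centred sums of exponentials, and perturb the coefficients. This shows that $X$ is a weak limit of variables $c+\sum_{i\le n} a_iE_i$ with coefficients allowed in \eqref{eq:reg}. All derivatives of the logistic pdf are bounded and continuous. Hence there are regular densities converging pointwise to $f_\varepsilon$, together with all their derivatives. By Scheff\'e's lemma they also converge in $L^1$. Since $f_\varepsilon\to f$ in $L^1$ as $\varepsilon\to0$, every PF density is an $L^1$ limit of regular ones.
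\end{remark}

\section{P\'olya frequency densities and their pdf-related distributions}\label{sec:pf}

For a log-concave pdf $f$, on an open interval where it is positive and of class $C^2$, set
\[
b=-(\log f)'',\qquad s=b^{-1/2}\in(0,+\infty].
\]
For a normal density $s$ is constant. For $g_\beta$ with $\beta>1$ we have $s(x)=x/\sqrt{\beta-1}$. The normal and Erlang laws are therefore borderline cases of the next theorem. Where $f$ is smooth and $b>0$, it says that $(\log f)'$ has nonpositive Schwarzian derivative.

\begin{theorem}\label{th:convex}
Let $f$ be a PF density. Then $s$ is convex on every open interval on which $f$ is positive and of class $C^2$. If $f$ is regular, then $b>0$ and $s''>0$ on $\R$.
\end{theorem}

\begin{proof}
For a regular density put
\[
\Delta=3(b')^2-2bb'',
\]
so that $s''=\Delta/(4b^{5/2})$ wherever $b>0$.

\emph{Step 1: two properties of regular densities.}
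Divide the $3\times3$ determinant $\det[f(x_i-y_j)]$ by the Vandermonde determinants of the $x_i$ and of the $y_j$, and let $x_i\to x$, $y_j\to0$ (cf.\ \cite{Karlin}). This gives
\begin{equation}\label{eq:tp3}
0\le\det\big[(-1)^jf^{(i+j)}\big]_{i,j=0}^2=f^3\big(2b^3+(b')^2-bb''\big).
\end{equation}

Next, the moment generating function of \eqref{eq:reg} extends to the meromorphic function
\[
e^{c\theta}\,\frac{\pi\varepsilon\theta}{\sin\pi\varepsilon\theta}\,\prod_{i=1}^n\frac1{1-a_i\theta}.
\]
Its poles are real and simple, and it decays exponentially as $|\mathrm{Im}\,\theta|\to\infty$, uniformly on vertical strips. Move the line of integration in the inversion formula past the first two negative poles, $-\theta_1$ and $-\theta_1-d$. We obtain
\[
f(x)=C_1e^{\theta_1x}\big(1+C_2e^{dx}+O(e^{d'x})\big),\qquad x\to-\infty,
\]
with $C_1C_2\ne0$ and $d'>d>0$, and the expansion may be differentiated any number of times. Thus $(\log f)^{(j)}\sim C_2d^je^{dx}$ for $j\ge2$, and $\Delta\sim C_2^2d^6e^{2dx}$. In particular,
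\begin{equation}\label{eq:tail}
\Delta(x)>0\quad\text{for all sufficiently negative }x.
\end{equation}

\emph{Step 2: regular densities satisfy $b>0$ and $\Delta>0$.}
We use induction on $n$ in \eqref{eq:reg}. For $n=0$ the claim holds, since the logistic pdf has $s(x)=\sqrt2\cosh(x/2)$. Let $n\ge1$. After a reflection we may assume that $\lambda=1/a_n>0$. Let $f_0$ be the regular density obtained by omitting $a_nE_n$, and let $b_0>0$ and $\Delta_0>0$ be its associated functions. Put
\[
U(x)=e^{\lambda x}f(x)=\lambda\int_{-\infty}^xe^{\lambda y}f_0(y)\dd y,\qquad p=\frac{U'}U,\qquad q=\frac{U''}{U'}.
\]
Then
\[
p>0,\qquad p'=-b,\qquad q'=-b_0,\qquad q=p+\frac{p'}p .
\]
As $q$ is strictly decreasing, $U'(x)=\int_{-\infty}^xqU'>q(x)U(x)$. Hence $p>q$ and $b=p(p-q)>0$.

Suppose that $\Delta$ has a zero. By \eqref{eq:tail} there is a first one, $x_0$, and $\Delta'(x_0)\le0$. Let $M$ be the linear fractional function that agrees with $p$ to second order at $x_0$. We have $3(M'')^2-2M'M'''\equiv0$, whereas $\Delta=3(p'')^2-2p'p'''$. Therefore $M$ and $p$ agree to third order at $x_0$, and
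\begin{equation}\label{eq:dprime}
\Delta'(x_0)=2b(x_0)\,\delta,\qquad\text{where }\delta=p^{(4)}(x_0)-M^{(4)}(x_0).
\end{equation}
Put $Q=M+M'/M$. Then
\[
q(x)=Q(x)+\frac{\delta}{6p(x_0)}(x-x_0)^3+O\big((x-x_0)^4\big),
\]
and so
\begin{equation}\label{eq:dzero}
0<\Delta_0(x_0)=\big[3(Q'')^2-2Q'Q'''\big](x_0)+\frac{2b_0(x_0)}{p(x_0)}\,\delta .
\end{equation}

We show that the bracket is nonpositive. If $b'(x_0)=0$, then $M(x)=-b(x_0)(x-x_1)$ for some real $x_1\ne x_0$, and $Q=M+1/(x-x_1)$. If $b'(x_0)\ne0$, then
\[
M(x)=\mu+\frac{\kappa}{x-x_2},\qquad Q(x)=\mu+\frac{\kappa-1}{x-x_2}+\frac1{x-x_1},\qquad \kappa=\frac{4b(x_0)^3}{b'(x_0)^2}.
\]
Here $x_1$ is the zero of $M$, and the last term of $Q$ is absent if $\mu=0$. Substituting $\Delta(x_0)=0$ in \eqref{eq:tp3} gives $\kappa\ge1$. In all cases, therefore,
\[
-Q'(x)=\sum_{j=1}^2\frac{c_j}{(1+d_j(x-x_0))^2}\qquad\text{with }c_j\ge0,\ d_j\in\R .
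\]
The bracket in \eqref{eq:dzero} equals $12\big[(\sum c_jd_j)^2-\sum c_j\sum c_jd_j^2\big]$, which is nonpositive by the Cauchy--Schwarz inequality.

Thus $\delta>0$, and \eqref{eq:dprime} contradicts $\Delta'(x_0)\le0$. Hence $\Delta>0$ on $\R$.

\emph{Step 3: the general case.}
Pointwise limits of convex functions with values in $(0,+\infty]$ are convex. By Remark \ref{rem:approx}, the theorem holds for $f_\varepsilon$. On an open interval where $f$ is $C^2$ we have $f_\varepsilon^{(j)}\to f^{(j)}$ pointwise for $j=0,1,2$, because the logistic pdf and its derivatives decay exponentially. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:hypo}
Let $X=a_1E_1+\dots+a_mE_m$ with $m\ge2$ and all $a_i>0$. On $(0,\infty)$ the function $s$ is finite and convex, and $s'\ge(m-1)^{-1/2}$.
\end{corollary}

\begin{proof}
The pdf is positive on $(0,\infty)$, where it equals $x^{m-1}$ times an entire function that is positive at $0$. Hence $s(x)/x\to(m-1)^{-1/2}$ as $x\to0$, and the zeros of the analytic function $b$ are isolated. By Theorem \ref{th:convex} the set $\{s<\infty\}$ is an interval, so $b$ has no zeros. The bound on $s'$ now follows from convexity.
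\end{proof}

We now turn to the law of $f(X)$. For a log-concave pdf $f$ put
\begin{equation}\label{eq:T}
T_X=\log\frac{\|f\|_\infty}{f(X)},\qquad v(t)=\text{length of }\{f\ge\|f\|_\infty e^{-t}\},\quad t>0 .
\end{equation}
Thus $T_X$ is the translate of $IC(X)$ with essential infimum $0$.

Call $f$ \emph{admissible} if $\{f>0\}$ is an open interval on which $f$ is smooth with $b>0$, and $f$ tends to $0$ at both its ends. Regular PF densities and the densities of Corollary \ref{cor:hypo} are admissible. For an admissible $f$ the level set in \eqref{eq:T} is an interval $[x_-(t),x_+(t)]$, and $T_X$ has pdf $\|f\|_\infty e^{-t}v'(t)$. The logarithmic derivative of this pdf is $-1-h$, where
\[
h(t)=-\frac{v''(t)}{v'(t)} .
\]
The function $h$ is invariant under affine changes of $X$.

For $k>0$ let $h_k$ be the function $h$ of the gamma law with shape $1+k^{-2}$, which has $s'\equiv k$. Let $h_0(t)=1/(2t)$ be that of the normal law.

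\begin{lemma}\label{lem:gamma}
The function $h_k(t)$ is decreasing in $t>0$ and in $k\ge0$.
\end{lemma}

\begin{proof}
Scale the gamma law of shape $1+k^{-2}$ to have mode $1$. Then $x_\pm(t)$ are the roots of $x-1-\log x=k^2t$. Hence $th_k(t)=\eta(k^2t)$, where $\eta(t)=th_1(t)$. It suffices to show that $\eta$ is positive and decreasing, with $\eta(0+)=1/2$.

Take $k=1$ and write $h=h_1$. For small $t$ the roots are the values at $u=\pm\sqrt{2t}$ of a convergent series $1+u+u^2/3+\cdots$. This gives $\eta(0+)=1/2$. Since $x_\pm'=x_\pm/(x_\pm-1)$, both $x_+'$ and $x_-'$ solve $\xi'=-\xi(\xi-1)^2$. Put
\[
y=x_+'+x_-'-1,\qquad z=-x_+'x_-'>0 .
\]
Using $v'=x_+'-x_-'$ and the differential equation, we find
\[
h=y^2+z>0,\qquad y'=z(1-3y)-y^2(1+y),\qquad z'=-z(1+y^2+2z).
\]
The series gives $y(0+)=1/3$. Moreover $y'>0$ where $y=0$, and $y'<0$ where $y\ge1/3$. Hence $0\le y\le1/3$ for all $t$. The three formulas above now yield
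\begin{align*}
h'+2h(h+y)&=-z(1-y)(1-3y)\le0,\\
(h+y)'+2(h+y)^2&=3yz(1-y)+y^2(1+y)\ge0 .
\end{align*}
By the second line, $1/(h+y)$ has derivative at most $2$. It vanishes at $0+$, so $2t(h+y)\ge1$. By the first line,
\[
\eta'=h+th'\le h\,\big(1-2t(h+y)\big)\le0 . \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:h}
Let $f$ be admissible with $s$ convex. Then $h\le h_0$. If moreover $s'\ge k>0$ everywhere, then $h\le h_k$.
\end{proposition}

\begin{proof}
Let $k_*$ be the value of $s'$ at the mode. After a reflection, if necessary, $k_*\ge0$. By convexity, $k_+(t)=s'(x_+(t))$ increases from $k_*$, and $k_-(t)=s'(x_-(t))$ decreases from $k_*$. Put
\[
\ell_\pm=|x_\pm'|=\frac1{|(\log f)'(x_\pm)|},\qquad w_\pm=\frac{s(x_\pm)}{\ell_\pm}.
\]
Differentiation with respect to $t$ gives
\begin{equation}\label{eq:w}
\frac{\ell_\pm'}{\ell_\pm}=-\frac1{w_\pm^2},\qquad w_\pm'=\frac1{w_\pm}\pm k_\pm .
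\end{equation}
As $t\to0$ we have $w_\pm\to0$ and $\ell_+/\ell_-\to1$. Since $v'=\ell_++\ell_-$, it follows that
\begin{equation}\label{eq:h}
h=\frac{\ell_+w_+^{-2}+\ell_-w_-^{-2}}{\ell_++\ell_-},\qquad \log\frac{\ell_+(t)}{\ell_-(t)}=\int_0^t\big(w_-^{-2}-w_+^{-2}\big).
\end{equation}
For $j>0$ let $W_{\pm j}$ be the functions $w_\pm$ of the gamma law with shape $1+j^{-2}$, and let $W_0(t)=\sqrt{2t}$. Then $W_j'=1/W_j+j$ and $W_j(0+)=0$ for every real $j$.

Suppose that $w$ is positive, $w(0+)=0$ and $w'=1/w+\kappa(t)$, with $\kappa$ continuous on $[0,\infty)$. Subtracting the equation for $W_j$ and using an integrating factor, we get
\begin{equation}\label{eq:comp}
w(t)-W_j(t)=\frac1{\omega(t)}\int_0^t\omega(u)\,(\kappa(u)-j)\dd u,\qquad \omega(t)=\exp\int_1^t\frac1{wW_j}.
\end{equation}
The weight $\omega$ is positive and increasing. In particular, $W_j(t)$ is increasing and Lipschitz in $j$.

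Fix $t>0$. By \eqref{eq:comp}, $W_{-k_*}(t)\le w_-(t)\le W_{-k_-(t)}(t)$. So there is $j\in[k_-(t),k_*]$ with
\[
w_-(t)=W_{-j}(t).
\]
Apply \eqref{eq:comp} to $w_-$ and $W_{-j}$. The factor $j-k_-(u)$ is increasing in $u$, and its weighted integral over $(0,t)$ vanishes. Its weighted integral over each $(0,u)$ with $u\le t$ is therefore nonpositive. Using also $k_+\ge k_*\ge j$, we obtain
\begin{equation}\label{eq:two}
w_-\le W_{-j}\quad\text{and}\quad w_+\ge W_j\qquad\text{on }(0,t].
\end{equation}

Suppose that $j\ge0$. By \eqref{eq:h} and \eqref{eq:two}, $h(t)$ is at most the average of $W_j(t)^{-2}$ and $W_{-j}(t)^{-2}$ with weights proportional to $\ell_+(t)$ and $\ell_-(t)$. The first of these two numbers is the smaller one. Again by \eqref{eq:h} and \eqref{eq:two}, the ratio $\ell_+(t)/\ell_-(t)$ is at least the corresponding ratio in the formula for $h_j(t)$. Hence $h(t)\le h_j(t)$, and Lemma \ref{lem:gamma} gives $h(t)\le h_0(t)$. If $s'\ge k>0$ everywhere, then $j\ge k$ and we get $h(t)\le h_k(t)$.

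Suppose finally that $j<0$. Then $w_-(t)=W_{-j}(t)\ge W_0(t)$, and $w_+(t)\ge W_0(t)$ because $k_+\ge0$. So \eqref{eq:h} gives $h(t)\le1/(2t)=h_0(t)$.
\end{proof}

\section{Results based on transform orders}\label{sec:orders}

We first identify the least elements of families (a) and (b) for the star order of pdf-related distributions.

\begin{theorem}\label{th:star}
Let $X$ have pdf $f$.
\begin{itemize}
\item[(a)] If $f$ is a PF density, then $\varphi(N)\le_* f(X)$.
\item[(b)] If $X=a_1E_1+\dots+a_mE_m$ with all $a_i>0$, then $g_m(\gamma_m)\le_* f(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) assume first that $f$ is regular, and let $Y=N$ and $k=0$. In case (b) we may assume $m\ge2$, and we let $Y=\gamma_m$ and $k=(m-1)^{-1/2}$. Theorem \ref{th:convex}, Corollary \ref{cor:hypo} and Proposition \ref{prop:h} give $h\le h_k$.

The hazard rate $\nu_X$ of $T_X$ satisfies
\[
\frac1{\nu_X(t)}=\int_0^\infty\exp\Big(-y-\int_t^{t+y}h\Big)\dd y,
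\]
and the hazard rate $\nu_Y$ of $T_Y$ satisfies the same formula with $h_k$. Hence $\nu_X\le\nu_Y$, and $\nu_Y$ is decreasing by Lemma \ref{lem:gamma}. We conclude as in Bagai and Kochar \cite{BK}. The quantile functions of $T_X$ and $T_Y$ satisfy $q_X\ge q_Y$, so
\[
(1-u)\,q_X'(u)=\frac1{\nu_X(q_X(u))}\ge\frac1{\nu_Y(q_X(u))}\ge\frac1{\nu_Y(q_Y(u))}=(1-u)\,q_Y'(u).
\]
Thus $T_Y\le_{disp}T_X$, which is the assertion by \eqref{eq:star}.

For a general PF density, take variables $X_n$ with regular densities $f_n\to f$ in $L^1$. For every bounded continuous $u$ we have $\int u(f_n)f_n\to\int u(f)f$. Hence $IC(X_n)$ converges in law to $IC(X)$, and the dispersive order passes to the limit.
\end{proof}

\begin{corollary}
If $X$ has a symmetric PF density, then $N$ is smaller than $X$ in van Zwet's kurtosis order.
\end{corollary}

\begin{proof}
By Theorem \ref{th:star} the quantile function of $IC(X)$ is strictly increasing, so $f$ has no flat parts. For symmetric unimodal densities without flat parts, the kurtosis order is equivalent to the star order of the pdf-related distributions \cite[Corollary 5.1]{DPS}.
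\end{proof}

The next theorem compares the variables themselves. Total positivity is not available for arbitrary shapes, and the proof uses a maximum principle instead. It relies on the fact that differentiation in a weight produces an extra exponential summand, a device used by Bock {\em et al.}\ \cite{BDHP} and by Sz\'ekely and Bakirov \cite{SB}.

\begin{theorem}\label{th:c}
Let $X=a_1\gamma_{\beta_1}+\dots+a_n\gamma_{\beta_n}$, with independent terms and all $a_i,\beta_i>0$. Let $\beta=\beta_1+\dots+\beta_n$. Then $\gamma_\beta\le_c X$.
\end{theorem}

\begin{proof}
Let $F$ and $f$ be the distribution function and pdf of $X$. The sum of the $\gamma_{\beta_i}$ is independent of their proportions. Hence $X=_{st}\gamma_\beta/\Theta$, where $\Theta$ is independent of $\gamma_\beta$ and lies in $[1/\max a_i,\,1/\min a_i]$. Thus
\begin{equation}\label{eq:mix}
F(x)=\E[G_\beta(\Theta x)],\qquad f(x)=\frac{x^{\beta-1}}{\Gamma(\beta)}\,\E[\Theta^\beta e^{-\Theta x}].
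\end{equation}
Given $\alpha>0$, write $G=G_\alpha$ and $g=g_\alpha$, and put $r=G^{-1}\circ F$ and $\chi=(g'/g^2)\circ G^{-1}$. Differentiating $G(r)=F$ twice gives
\begin{equation}\label{eq:D}
D:=f'-\chi(F)f^2=g(r)\,r''.
\end{equation}
So $\gamma_\alpha\le_cX$ holds if and only if $r$ is concave, that is, $D\le0$ on $(0,\infty)$.

\emph{Step 1: the case $\beta\le1$.}
Take $\alpha=\beta$. We follow the classical argument for the concavity of quasi-arithmetic means \cite[Chapter III]{HLP}. Here $g'<0$, and the function $K=g^2/|g'|$ satisfies
\[
\frac{K'(x)}{g(x)}=-1+\frac{1-\beta}{(x+1-\beta)^2}.
\]
This is decreasing, so $K\circ G^{-1}$ is concave. By the inequalities of Cauchy--Schwarz and Jensen,
\[
f(x)^2=\big(\E[\Theta g(\Theta x)]\big)^2\le\E\big[\Theta^2|g'(\Theta x)|\big]\,\E[K(\Theta x)]\le-f'(x)\,K(r(x)).
\]
Since $\chi(F)=-1/K(r)$, this says that $D\le0$.

\emph{Step 2: a deformation for $\beta>1$.}
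It suffices to prove that $r$ is concave for each $\alpha>\beta$, and then to let $\alpha\downarrow\beta$. Fix such an $\alpha$. We use induction on the number of distinct values among the $a_i$. If there is only one, the claim is van Zwet's theorem.

Otherwise let $a'<a$ be the two largest values, and let $\beta_*$ be the total shape of the terms with coefficient $a$. Replace this coefficient by $\tau\in[a',a]$, and put $\lambda=1/\tau$. The functions $F$, $f$, $r$ and $D$ now depend on $\tau$, and by \eqref{eq:mix} they are smooth in $(\tau,x)$ for $x>0$. The induction hypothesis gives $D\le0$ at $\tau=a'$. We must prove it at $\tau=a$.

\emph{Step 3: $D<0$ outside a compact subset of $(0,\infty)$ that does not depend on $\tau$.}
As $x\to0$, \eqref{eq:mix} gives $Ff'/f^2\to1-1/\beta$, whereas $F\chi(F)\to1-1/\alpha$. Both limits are uniform in $\tau$. Hence $D<0$ for small $x$.

For large $x$ put $\rho=-f'/f$ and $\overline F=1-F$. The expectation in the formula \eqref{eq:mix} for $f$ is log-convex in $x$, and $\Theta\ge\lambda$. Hence
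\[
\rho(x)\ge\lambda-\frac{\beta-1}x,\qquad\rho'(x)\le\frac{\beta-1}{x^2}.
\]
For $\lambda x>\beta-1$ it follows that
\begin{equation}\label{eq:large}
1+\frac{\overline Ff'}{f^2}(x)=\int_0^\infty\big(\rho(x+y)-\rho(x)\big)\frac{f(x+y)}{f(x)}\dd y\le\frac{\beta-1}{(\lambda x-\beta+1)^2}.
\end{equation}
We have $G_\beta(\lambda x)\le F(x)\le G_{\beta_*}(\lambda x)$, and $\log(1-G_\nu(y))\sim-y$ for every shape $\nu$. Therefore
\begin{equation}\label{eq:r}
r(x)\sim\lambda x\qquad\text{as }x\to\infty,\text{ uniformly in }\tau .
\end{equation}
The identity in \eqref{eq:large}, applied to $g$ at the point $r=r(x)$, gives
\[
1+\overline F\chi(F)=\frac{\alpha-1}{r^2}\int_0^\infty y\Big(1+\frac yr\Big)^{\alpha-2}e^{-y}\dd y\sim\frac{\alpha-1}{(\lambda x)^2}.
\]
Since $\alpha>\beta$, comparison with \eqref{eq:large} shows that $D<0$ for large $x$, uniformly in $\tau$.

\emph{Step 4: if $D(\tau,\cdot)\le0$ and $D(\tau,x_0)=0$, then $\partial_\tau D(\tau,x_0)<0$.}
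Let $\mu(x-c)$ be the tangent line to the concave function $r$ at $x_0$. By Step 3, $r'$ is strictly decreasing for large $x$, and by \eqref{eq:r} its limit is $\lambda$. Hence $\mu>\lambda$.

Let $\widetilde F(x)=G(\mu(x-c))$ be the distribution function of $c+\gamma_\alpha/\mu$, and let $\widetilde f$ be its pdf. By concavity, $P:=F-\widetilde F\le0$ on $\R$. Since $r''(x_0)=0$, we also have $P=P'=P''=0$ at $x_0$. Put
\[
\rho_0=-(\log\widetilde f)'(x_0),\qquad b_0=-(\log\widetilde f)''(x_0)=\frac{\alpha-1}{(x_0-c)^2}>0 .
\]
The identity $(\log\widetilde f)'=\chi(\widetilde F)\widetilde f$ and its derivative show that, at $x_0$,
\[
\chi(F)f=-\rho_0,\qquad\chi'(F)f^2=-\rho_0^2-b_0 .
\]
Differentiating \eqref{eq:D} in $\tau$ therefore gives $\partial_\tau D(\tau,x_0)=\mathcal L[\partial_\tau F]$, where
\[
\mathcal L[u]=u''(x_0)+2\rho_0u'(x_0)+(\rho_0^2+b_0)u(x_0).
\]
Let $e_\lambda$ be the exponential pdf with rate $\lambda$. Taking Laplace transforms shows that $\partial_\tau F=-\beta_*\,f*e_\lambda$. So we must prove that $\mathcal L[f*e_\lambda]>0$. Write
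\[
f*e_\lambda=\widetilde f*e_\lambda+u',\qquad u=P*e_\lambda\le0 .
\]
We have $u'=\lambda(P-u)$. Hence $u'=-\lambda u$ and $u''=\lambda^2u$ at $x_0$. As $\mathcal L[P]=0$,
\[
\mathcal L[u']=-\lambda\mathcal L[u]=-\lambda\big((\rho_0-\lambda)^2+b_0\big)u(x_0)\ge0 .
\]
For $x>c$ we have $\widetilde f*e_\lambda=\widetilde f\,w$, where
\[
w(x)=\lambda(x-c)\int_0^1(1-\theta)^{\alpha-1}e^{(\mu-\lambda)(x-c)\theta}\dd\theta .
\]
Since $\mu>\lambda$, we have $w''>0$. Also $\mathcal L[\widetilde f]=0$ and $\widetilde f'(x_0)+\rho_0\widetilde f(x_0)=0$. Hence $\mathcal L[\widetilde f\,w]=\widetilde f(x_0)w''(x_0)>0$. Adding the two contributions proves Step 4.

\emph{Step 5: conclusion.}
The set of $\tau\in[a',a]$ with $D(\tau,\cdot)\le0$ is closed and contains $a'$. Let $\tau_*$ be its largest element, and suppose that $\tau_*<a$. By Step 4, $\partial_\tau D<0$ in a neighbourhood of each point $(\tau_*,x_0)$ at which $D$ vanishes. By Step 3 and compactness, $D(\tau,\cdot)<0$ for all $\tau$ slightly larger than $\tau_*$. This is a contradiction, so $\tau_*=a$.
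\end{proof}

\begin{example}
Let $Z$ be a standard normal vector in $\R^n$, and let $A$ be a positive definite matrix. Theorem \ref{th:c} with all $\beta_i=1/2$ gives $\chi^2_n\le_cZ^{\top}AZ$. Thus the quantiles of $Z^{\top}AZ$ are a convex function of the corresponding $\chi_n^2$ quantiles. With all $\beta_i=1$, the theorem says that among cold standby systems of $n$ exponential units, those with identical units age fastest in the sense of the convex transform order.
\end{example}

\section{Differential entropy, varentropy and residual lifetimes}\label{sec:info}

We now derive the bounds on information measures and find the cases of equality. Below, $\psi$ is the digamma function.

\begin{theorem}\label{th:V}
Let $X$ have pdf $f$.
\begin{itemize}
\item[(a)] If $f$ is a PF density, then $V(X)\ge1/2$, with equality if and only if $X$ is normal. Moreover, $H(X)+\log\|f\|_\infty\ge1/2$.
\item[(b)] If $X=a_1E_1+\dots+a_mE_m$ with all $a_i>0$, then
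\[
V(X)\ge V(\gamma_m)=(m-1)^2\psi'(m)-m+2,
\]
with equality if and only if $a_1=\dots=a_m$. Moreover,
\[
H(X)+\log\|f\|_\infty\ge H(\gamma_m)+\log\|g_m\|_\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $Y=N$ in case (a) and $Y=\gamma_m$ in case (b). By Theorem \ref{th:star}, $T_Y\le_{disp}T_X$. The variances are finite by log-concavity \cite{FMW}, so Remark \ref{rem:var} gives $V(Y)\le V(X)$. The stated values of $V(Y)$ are the variances of $N^2/2$ and of $\gamma_m-(m-1)\log\gamma_m$. The quantile functions of $T_X$ and $T_Y$ both vanish at $0+$, so their difference is nonnegative. Hence $\E[T_Y]\le\E[T_X]$, which is the entropy bound.

Equality of the varentropies is clear in the cases listed. Conversely, suppose that $V(X)=V(Y)$. Then $T_X=_{st}T_Y$ by Remark \ref{rem:var}. Since
\[
\|f\|_\infty\,v(t)=\E\big[e^{T_X}\mathbf 1_{\{T_X\le t\}}\big],
\]
the functions $v$ of $X$ and $Y$ are proportional.

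In case (a) we get $v(t)=C\sqrt t$. The level sets of $f$ are nested intervals, so $f$ has sub-Gaussian tails and $\E[e^{\theta X}]<\infty$ for all real $\theta$. Therefore every $a_i$ in \eqref{eq:sch} vanishes, and $X$ is normal.

In case (b) let $a=\max a_i$ occur $j$ times. Then $f(x)\sim Cx^{j-1}e^{-x/a}$ as $x\to\infty$, and so
\[
v(t)=a\big(t+(j-1)\log t\big)+O(1),\qquad t\to\infty .
\]
For $\gamma_m$ the same expansion holds with $a=1$ and $j=m$. Proportionality forces $j=m$.
\end{proof}

Together with \cite{FMW}, this gives $1/2\le V(X)\le1$ for every PF density. The normal and exponential laws attain the two ends. The next example shows that no finite order of total positivity gives the lower bound.

\begin{example}
For $p>0$ let $f(x)$ be proportional to $\cos^px$ on $(-\pi/2,\pi/2)$, and zero elsewhere. Schoenberg \cite{Sch55} proved that $f$ is PF of order $r$ whenever $p\ge r-2$. The varentropy is the second derivative of $\log\int f^\theta$ at $\theta=1$, so
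\[
V(X)=\frac{p^2}4\Big[\psi'\Big(\frac{p+1}2\Big)-\psi'\Big(\frac p2+1\Big)\Big]=\frac{p^2}4\int_0^\infty\frac{t\,e^{-pt/2}}{1+e^{t/2}}\dd t<\frac12 .
\]
\end{example}

Finally, consider the residual lifetime $X_t=[X-t\,|\,X>t]$, with pdf $f_t$. We pass from the convex transform order to the varentropy as in \cite[Theorem 5.2]{DPS}. Corollary \ref{cor:hypo} supplies the required ordering for all sums of exponential lifetimes.

\begin{theorem}\label{th:res}
Let $X=\sum_{i\ge1}a_iE_i$, with $a_i\ge0$ and $0<\sum a_i<\infty$, and let $x_*$ be its mode. Then $X_{t_1}\le_cX_{t_2}$ for $0\le t_1\le t_2$. If moreover $t_1\ge x_*$, then $f_{t_1}(X_{t_1})\le_*f_{t_2}(X_{t_2})$. The function $V(X_t)$ is increasing on $[x_*,\infty)$ and tends to $1$ as $t\to\infty$.
\end{theorem}

\begin{proof}
The case of a single nonzero term is trivial, so assume that there are at least two. The pdf $f$ is positive and smooth on $(0,\infty)$. For a finite sum, Corollary \ref{cor:hypo} shows that $b$ is decreasing. Hence $\log f(x+y)-\log f(x)$ is convex in $x>0$ for each $y>0$. This extends to infinite sums, because the pdf's of the partial sums converge pointwise. Therefore the reciprocal hazard rate
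\[
R(x)=\frac{\overline F(x)}{f(x)}=\int_0^\infty\frac{f(x+y)}{f(x)}\dd y
\]
is convex. It is also positive, and it is decreasing by log-concavity. So $R'$ increases to $0$.

Let $\Lambda=-\log\overline F$, $\phi=\Lambda^{-1}$ and $J=\log\phi'$. Then $\phi'=R\circ\phi$ and $J'=R'\circ\phi$, so $J$ is convex and $J'$ tends to $0$ at infinity. We have
\begin{equation}\label{eq:res}
X_t=_{st}\phi(\Lambda(t)+E)-t,\qquad IC(X_t)=_{st}I_t(E),
\end{equation}
where $I_t(y)=y+J(\Lambda(t)+y)$. By the convexity of $J$,
\[
I_{t_2}(y)-I_{t_1}(y)=\log\frac{\phi'(\Lambda(t_2)+y)}{\phi'(\Lambda(t_1)+y)}
\]
is increasing in $y$. By \eqref{eq:res}, this is the logarithm of the ratio of the derivatives of the quantile functions of $X_{t_2}$ and $X_{t_1}$ at level $1-e^{-y}$. Hence $X_{t_1}\le_cX_{t_2}$.

For $t\ge x_*$ the pdf $f_t$ is decreasing, so $I_t$ is increasing. Then $I_t(y)$ is the quantile of $IC(X_t)$ at level $1-e^{-y}$. It follows that $IC(X_{t_1})\le_{disp}IC(X_{t_2})$ for $x_*\le t_1\le t_2$. This gives the star order and the monotonicity of $V(X_t)$. Finally, the Lipschitz constant of $y\mapsto J(\Lambda(t)+y)$ on $(0,\infty)$ tends to $0$ as $t\to\infty$. Hence $V(X_t)\to\mathrm{Var}\,E=1$.
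\end{proof}

\begin{example}
Let $X$ be the first-passage time from $0$ to $m$ of a birth-death process on $\{0,1,\dots\}$ with positive birth rates. Then $X$ is a sum of $m$ independent exponential lifetimes \cite{Keilson}. Whatever the rates, we obtain $\gamma_m\le_cX$ and
\[
V(X)\ge V(\gamma_m)=\frac12+\frac1{6m}+O(m^{-2}),
\]
and $V(X_t)$ increases to $1$ beyond the mode. The varentropy of the passage time thus gives a lower bound on the number of levels crossed.
\end{example}

\begin{remark}
If $\beta\le1$ in Theorem \ref{th:c}, both densities are strictly decreasing. Then \cite[Corollary 5.2 and Lemma 4.2]{DPS} turn $\gamma_\beta\le_cX$ into $V(\gamma_\beta)\le V(X)$. Theorem \ref{th:V} gives the same inequality when all the shapes are integers. We have not proved it for the remaining gamma convolutions.
\end{remark}

\end{document}
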